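# Link-State Routing with Fixed Offsets Can Achieve Exactly Optimal Traffic Engineering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a loop-free link-state protocol that attains optimal traffic engineering exactly, with one rational weight per link. For rational inputs and the standard objectives (maximum utilization and piecewise-linear link cost), the weights are computed in polynomial time. Exponential splitting, in contrast, can in general only approach the optimum. Our routers add a fixed, destination-dependent offset to each weight before computing shortest paths. The offsets do not depend on the traffic, the capacities, or the objective. Exactness uses numbers of polynomial length. With random offsets, logarithmic length suffices for an inverse-polynomial error, with high probability. We also determine which nonincreasing functions of the shortest-distance gap achieve optimality without offsets. For every such function that decreases strictly near zero, including the exponential, finding nearly optimal weights without offsets is PPAD-hard.

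## 1. INTRODUCTION

In a link-state network, the operator configures one number per link, and every router derives its forwarding table from these numbers. Traffic engineering (TE) asks for numbers that make the resulting flow as good as the best multi-commodity flow. With the even splitting of OSPF, such weights need not exist, and the best ones are NP-hard to find [2]. Optimal flows can always be placed on shortest paths [3], but their splitting ratios must then be configured separately.

### 1.1 Limitations of Exponential Splitting

Building on [4, 5], Xu, Chiang and Rexford [1, Theorem 1] state that optimal TE is realized by weights computable in polynomial time, if routers split traffic in proportion to $e^{-h}$. Here $h$ is the extra distance incurred by taking a link. Three difficulties remain.

First, the optimum is in general only a limit. If it leaves an available detour unused, no finite weights attain it, because $e^{-h}>0$.

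Second, the entropy argument of [1] yields an exponential distribution over *paths*, which differs from exponential splitting over *links*. The published version [6] therefore introduces a path-based protocol, PEFT, and leaves the link-based protocol DEFT [5] without an optimality proof. PEFT also gives every path a positive share, including paths with loops.

Third, the weights come from convergent iterations. This also applies to SPEF [7], which stays on shortest paths by using two weights per link. General maximum-entropy algorithms [8] offer high accuracy, but not exact solutions. Recent route-choice models [9] permit zero shares by using smoothed distances, and are likewise solved iteratively.

### 1.2 Exactly Optimal Routing from One Weight per Link

We keep shortest-path computation and hop-by-hop forwarding, and make two changes:

- routers split traffic by the linear ramp $\max(0,1-h)$;
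- for destination $t$, link $e$ has length $w_e+r_e^t$, where the *offsets* $r_e^t$ are constants of the protocol.

Given the optimal link loads, two linear programs then produce exactly optimal weights (Theorem 1). To our knowledge, no earlier protocol with one configured weight per link has an exact polynomial-time guarantee. Short weights suffice if a small error is allowed (Theorem 2).

We also settle the link-based model of [1], which has no offsets. Every continuous rule that decreases to zero approaches the optimum, and it always attains the optimum precisely when its support is bounded (Theorem 3). DEFT also approaches the optimum. This refutes the suggestion in [1, Appendix A] that only the exponential function works. However, finding the weights is PPAD-hard for both the exponential and the ramp (Theorem 4), so the offsets remove a real computational obstacle.

| Scheme | Weights per link | Optimal TE | Computing the weights |
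|---|---|---|---|
| OSPF [2] | 1 | No | NP-hard |
| PEFT [6] | 1 | In the limit | Iterative |
| SPEF [7] | 2 | To a tolerance | Iterative |
| Link-based $e^{-h}$ [1] | 1 | *In the limit* | *PPAD-hard* |
| *Ramp* | 1 | *Exact, real weights* | *PPAD-hard* |
| *Ramp with offsets* | 1 | *Exact, rational weights* | *Polynomial* |

**Table 1: Link-state schemes (results of this paper in *italics*)**

Several ingredients are borrowed. Lexicographic perturbation is classical in linear programming [10]. The idea that prices coordinate well under generic costs appears in [11], and coordination by short price messages in [12]. Path splicing [13] perturbs link weights to obtain path diversity. The new step is to make an optimal flow so stable that its own splitting ratios can be written into the costs without moving it.

Sec. 2 fixes the model. Sec. 3 presents the protocol and the algorithm, and Sec. 4 proves them correct. Sec. 5 treats routing without offsets, and Sec. 6 concludes.

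## 2. BACKGROUND ON OPTIMAL TE

### 2.1 Flows and Loads

The network is a directed graph with $N\ge2$ nodes and $E$ links. Parallel links are allowed. The demand from $s$ to $t$ is $D(s,t)$, and $|D|>0$ is the total demand. Every demand has a path.

Let $J$ be the set of pairs $(t,e)$ such that $e=(u,v)$, $u\ne t$, and $v$ can reach $t$. A *flow* is a vector $x\in\mathbb R^J_{\ge0}$ in which, for each $t$, outflow minus inflow at each $u\ne t$ equals $D(u,t)$. Its *load* is $\bar x_e=\sum_t x_e^t$, and we use this notation for any vector in $\mathbb R^J$.

A pair $(u,t)$ is *active* in $x$ if $x^t$ is positive on some link leaving $u$. A flow is *acyclic* if no $x^t$ has a directed cycle in its support. An acyclic flow decomposes into simple paths, so its entries are at most $|D|$ and $\|x\|_1\le N|D|$. We write $z_+=\max(z,0)$.

### 2.2 Optimality Via Target Loads

The objective $\Phi(\bar x)$ is nondecreasing in every load. A *target* $\tilde c$ is the load vector of some flow. Following [1], we separate the choice of a target from its realization.

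**Fact 1.** If $\tilde c$ is the load of an optimal flow, then every flow with $\bar x\le\tilde c$ is optimal. For maximum link utilization, or a sum of convex piecewise-linear link costs, with rational data, linear programming finds a rational such $\tilde c$ in polynomial time.

It therefore suffices to meet arbitrary targets. By cancelling cycles, every target admits an acyclic flow $\tilde x$ with load at most $\tilde c$.

## 3. EXACT TE WITH LINK WEIGHTS

### 3.1 Link-State Protocols with Offsets

Given weights $w>0$ and offsets $r\ge0$, let $d_u^t$ be the distance from $u$ to $t$ under the lengths $w_e+r_e^t$. The *gap* of $e=(u,v)$ is

$$h_e^t=w_e+r_e^t+d_v^t-d_u^t\ge0. \tag{1}$$

A *rule* is a nonincreasing function $\Gamma:[0,\infty)\to[0,1]$ with $\Gamma(0)=1$. Node $u$ divides its traffic for $t$ among its outgoing links $e$ with $(t,e)\in J$, in proportion to $\Gamma(h_e^t)$. Shortest paths have positive probability, so packets arrive almost surely and the resulting flow $f=f(w)$ is finite.

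For $r=0$ this is the model of [1]. The two rules of main interest are

$$\Gamma_L(h)=(1-h)_+,\qquad \Gamma_X(h)=e^{-h}.$$

A link is *downward* if $d_v^t<d_u^t$. By (1), this holds exactly when its gap is smaller than its length. DEFT applies $\Gamma_X$ to downward links only.

### 3.2 Algorithm for Computing Link Weights

Number the nodes $1,\dots,N$ and the links $1,\dots,E$. Put $\Delta=(E+1)N^{E+1}$. Our main result, proved in Sec. 4, is the following.

**Theorem 1.** *Let routers use $\Gamma_L$ with offsets $r_e^t=(3\Delta)^{(t-1)E+e}$. For every rational traffic matrix and rational target $\tilde c$, one can compute, in deterministic polynomial time, rational weights $w\ge1$ such that:*

1. *$\bar f(w)\le\tilde c$;*
2. *forwarding is loop-free;*
3. *the pairs $(t,e)$ that carry traffic outnumber the active pairs $(u,t)$ by at most $E$.*

*In particular, for the objectives of Fact 1, optimal TE is attained exactly in polynomial time.*

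By item 3, at most $E$ forwarding entries in the whole network actually split traffic. The offsets have $O(NE^2\log N)$ bits, so Theorem 1 does not make the advertisements short. The next result does.

**Theorem 2.** *Let $\Gamma$ be $\Gamma_L$ or $\Gamma_X$, and let $\varepsilon\in(0,1)$ be rational. Draw the offsets independently and uniformly from $\{1,\dots,R\}$, for a suitable $R=\mathrm{poly}(N,E,1/\varepsilon)$. For each fixed rational $D$ and $\tilde c$, one can compute weights of $O(\log(NE/\varepsilon))$ bits each that, with probability at least $1-\varepsilon$, satisfy*

$$\bar f_e(w)\le\tilde c_e+\varepsilon|D|\quad\text{for every link }e.$$

*The running time is polynomial in the input length and $\log(1/\varepsilon)$.*

Both theorems use the following linear program, with costs $k\in\mathbb R^J_{>0}$ and a penalty $W$.

*PRICING$(k)$:*

$$\min_{x\text{ a flow}}\quad k\cdot x+W\sum_e(\bar x_e-\tilde c_e)_+. \tag{2}$$

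For $W=\infty$, the penalty stands for the constraints $\bar x\le\tilde c$. Every optimal solution is acyclic, because $k>0$. The dual program is

$$\begin{aligned}\max\quad&\sum_{s,t}D(s,t)\pi_s^t-\tilde c\cdot\lambda\\ \text{s.t.}\quad&\pi_u^t-\pi_v^t\le k_e^t+\lambda_e\quad\text{for }(t,e)\in J,\ e=(u,v),\\&\pi_t^t=0,\qquad 0\le\lambda_e\le W.\end{aligned} \tag{3}$$

The algorithm has two more parameters, $B>0$ and $\delta\ge0$, with $\Gamma(B)\le\delta$. Scalars are added to vectors coordinatewise.

1. Compute an optimal solution $x^*$ of PRICING$(B+r)$.
2. Decompose $x^*$ into paths, and delete every path that uses a pair $j\in J$ with $x_j^*\le\delta$. Call the remainder $y$. It is an acyclic flow for a traffic matrix at most $D$.
3. Where $y_e^t=0$, set $q_e^t=0$ and $\eta_e^t=B$. Elsewhere, let $q_e^t$ be $y_e^t$ divided by the largest value of $y^t$ on a link with the same tail. Choose a rational $\eta_e^t\in[0,B]$ with $|\Gamma(\eta_e^t)-q_e^t|\le\delta$, taking $\eta_e^t=0$ if $q_e^t=1$.
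4. Compute an optimal dual solution $(\pi,\lambda)$ of PRICING$(B+r-\eta)$.
5. Return $w=B+\lambda$.

**Algorithm 1:** Link Weights from Two Linear Programs

The vector $\eta$ lists the gaps that would reproduce $y$. For $\Gamma_L$ we take $B=1$ and $\eta=1-q$. For $\Gamma_X$ we find $\eta$ by bisection. Routers receive only $w$.

## 4. THEORETICAL FOUNDATIONS

The analysis has two parts.

- If subtracting $\eta$ from the costs keeps the support of $y$ in use, then the dual prices create exactly the desired gaps (Sec. 4.1).
- Since $\eta$ depends on $x^*$, we need this to hold for *all* $\eta\in[0,B]^J$ at once. Both kinds of offsets provide such stability (Secs. 4.2 and 4.3).

### 4.1 Reading the Gaps from the Dual

**Lemma 1.** *Suppose that some optimal solution of PRICING$(B+r-\eta)$ is positive throughout the support of $y$. Let $(u,t)$ be active in $y$, and let $e$ leave $u$. Under the weights $w=B+\lambda$, we have $h_e^t=\eta_e^t$ if $y_e^t>0$, and $h_e^t\ge B$ otherwise.*

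**Proof**: Dual feasibility gives, for every $(t,e)\in J$ with $e=(u,v)$,

$$w_e+r_e^t+\pi_v^t-\pi_u^t\ge\eta_e^t\ge0. \tag{4}$$

By complementary slackness, the first inequality is an equality on the support of $y$. Summing (4) along a shortest path shows that $\pi_v^t\le d_v^t$ for every $v$ that can reach $t$.

Every active node has a support link with $\eta=0$. By conservation, the head of a support link is active or is $t$. Since $y$ is acyclic, following such links from an active node $u$ leads to $t$. The resulting path has length exactly $\pi_u^t$. Hence $d^t=\pi^t$ at all active nodes and at $t$.

On a support link, (4) now reads $h_e^t=\eta_e^t$. On any other link leaving an active node, $d_v^t\ge\pi_v^t$ gives $h_e^t\ge\eta_e^t=B$. ■

### 4.2 Stability with Lexicographic Offsets

We use a form of the classical decomposition into elementary vectors [14].

**Lemma 2.** *Let $x,x'$ be flows for the same demands, and let $Q$ be a set of links on which $\bar x'\le\bar x$. Then $x'-x$ is a nonnegative combination of vectors $g\in\mathbb Z^J$ such that:*

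- *each $g^t$ has zero net outflow at every node;*
- *$g_j<0$ only if $x_j>0$;*
- *$\bar g_e\le0$ for all $e\in Q$;*
- *$\|g\|_1\le\Delta$.*

**Proof**: For each $t$, reverse the links on which $(x'-x)^t$ is negative, and decompose the resulting circulation into simple cycles. This writes $x'-x=\sum_i\xi_i\chi_i$ with $\xi\ge0$. Each $\chi_i\in\{0,\pm1\}^J$ involves one destination, has at most $N$ nonzero entries, and is negative only where $x'<x$.

Let $A$ have the columns $\bar\chi_i$, restricted to $Q$. Together with a slack vector $\zeta$, the coefficients lie in the pointed cone $\{(\xi,\zeta)\ge0:A\xi+\zeta=0\}$. They are therefore a nonnegative combination of its extreme rays.

An extreme ray is supported on a minimal dependent set of columns of $[A\ I]$, which has at most $E+1$ members. By Cramer's rule, it has a generator whose entries are absolute values of minors of $[A\ I]$. By Hadamard's inequality, these integers are at most $N^{E/2}$. The corresponding vector $g=\sum_i\xi_i\chi_i$ has norm $\|g\|_1\le(E+1)N^{E/2+1}\le\Delta$ and has the other three properties. ■

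**Lemma 3.** *With the offsets of Theorem 1 and $W=\infty$, the programs PRICING$(1+r-\eta)$, for $\eta\in[0,1]^J$, all have the same unique optimal solution.*

**Proof**: Order $J$ by decreasing offset. Let $x$ be the lexicographically smallest point of the polytope of flows with load at most $\tilde c$. Let $x'$ be any other point of it. Apply Lemma 2 with $Q=\{e:\bar x_e=\tilde c_e\}$.

Consider a nonzero $g$ in the decomposition. The point $x+\theta g$ is feasible for small $\theta>0$. The first nonzero coordinate of $g$ is thus positive, and hence at least 1. If its offset is $(3\Delta)^i$, where $i\ge1$, then

$$(1+r-\eta)\cdot g\ \ge\ (3\Delta)^i-\Delta(3\Delta)^{i-1}-\Delta\ >\ 0.$$

So $x'$ costs strictly more than $x$. ■

**Proof of Theorem 1**: Run Algorithm 1 with $B=1$, $\delta=0$ and $W=\infty$, so that $y=x^*$. Both programs have rational data of polynomial length, so the algorithm takes polynomial time.

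By Lemma 3, $x^*$ is optimal in step 4. Lemma 1 then gives $\Gamma_L(h_e^t)=q_e^t$ on all links leaving active nodes. These nodes split in the proportions of $x^*$, and no traffic for $t$ reaches an inactive node other than $t$. Induction along a topological order of each support gives $f(w)=x^*$. This proves item 1.

At any node, a link with a positive share has gap less than 1 and length at least 1. It is therefore downward, which proves item 2.

Being a unique optimum, $x^*$ is a vertex. Its positive coordinates are thus determined by the conservation equations and the tight load constraints. Only the conservation equations of active pairs involve these coordinates, and there are $E$ load constraints. This proves item 3. ■

### 4.3 Stability with Random Offsets

Scale $D$ and $\tilde c$ so that $|D|=1$. Set

$$\delta=\frac1{\lceil10N^2E/\varepsilon\rceil},\qquad R=\frac{(NE)^3B}{\delta^2},\qquad W=\frac{(B+R)N}{\delta},$$

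where $B=1$ for $\Gamma_L$ and $B=\lceil\log_2(1/\delta)\rceil$ for $\Gamma_X$. The next proof uses the fact that a Lipschitz concave function is almost linear near a random point, an idea also used in [15].

**Lemma 4.** *With probability at least $1-\delta$, the following holds for all $\eta\in[0,B]^J$. Every optimal solution $x'$ of PRICING$(B+r-\eta)$ satisfies $x'_j\ge x_j^*-\delta$ for all $j$.*

**Proof**: For any $k\in\mathbb R^J$, let $V(k)$ be the minimum of the objective (2) over flows with entries at most 1. For $k>0$ this restriction removes no optimal solution. The function $V$ is concave, with slopes in $[0,1]$ along each coordinate. If $x$ is optimal at $k$, then $V(k+z)\le V(k)+z\cdot x$ for all $z$.

Put $k=B+r$ and $L=NEB$, and let $\mathbf 1_j$ be the $j$-th unit vector. Define

$$S=\sum_{j\in J}\big[2V(k)-V(k+L\mathbf 1_j)-V(k-L\mathbf 1_j)\big]\ge0.$$

Fix all offsets except $r_j$. The $j$-th term equals $\varphi(r_j)-\varphi(r_j+L)$, where $\varphi(r_j)=V(k)-V(k-L\mathbf 1_j)\in[0,L]$. Its sum over $r_j=1,\dots,R$ telescopes to at most $L^2$. The expectation of $S$ is therefore at most $NEL^2/R=B\delta^2$. By Markov's inequality, $S\le B\delta$ with probability at least $1-\delta$. Assume this event.

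The function $\psi(z)=V(k)+z\cdot x^*-V(k+z)$ is convex and nonnegative, and $S=\sum_j[\psi(L\mathbf 1_j)+\psi(-L\mathbf 1_j)]$. Every $z\in[-B,B]^J$ lies in the convex hull of the points $\pm L\mathbf 1_j$, so $\psi(z)\le S$. Taking $z=B\mathbf 1_j-\eta$, we obtain

$$\begin{aligned}V(k-\eta)+Bx'_j&\ge V(k-\eta+B\mathbf 1_j)\\&\ge V(k)-\eta\cdot x^*+Bx_j^*-S\\&\ge V(k-\eta)+Bx_j^*-B\delta.\qquad■\end{aligned}$$

**Proof of Theorem 2**: Run Algorithm 1, and round each weight up to a multiple of $\delta/N$. The weights are at most $B+W+1$, which gives the bit bound. All steps take polynomial time. Assume the event of Lemma 4.

*The flow $y$.* Comparing $x^*$ with $\tilde x$ in (2) gives $W\sum_e(\bar x_e^*-\tilde c_e)_+\le(B+R)N$. Hence $\bar y\le\tilde c+\delta$. Step 2 deletes at most $NE\delta$ units of demand.

*The splitting ratios.* On the support of $y$ we have $x_j^*>\delta$, so Lemma 4 supplies the hypothesis of Lemma 1. Rounding changes each gap by at most $\delta$, and both rules are 1-Lipschitz. Thus $|\Gamma(h_e^t)-q_e^t|\le2\delta$ on all links leaving an active node. The $q_e^t$ at that node sum to at least 1. Its next-hop distribution is therefore within total variation distance $2E\delta$ of the one prescribed by $y$.

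*The number of hops.* A link that is not downward has gap at least $B$. Each hop is therefore downward with probability at least $1-E\delta$. Since $NE\delta\le1/2$, a packet at any node arrives within $N$ hops with probability at least $1/2$. Its expected number of remaining hops is at most $2N$.

*The loads.* Couple each packet of the retained demand with a packet that follows the proportions of $y$. The latter makes fewer than $N$ hops, so the two separate with probability at most $2NE\delta$. Traffic before separation contributes at most $\bar y_e$ to link $e$. From the separating hop onward, a packet makes at most $3N$ hops in expectation. The same bound covers packets of the deleted demand. Hence

$$\bar f_e\le\tilde c_e+\delta+3N(2NE\delta+NE\delta)\le\tilde c_e+\varepsilon.\qquad■$$

## 5. TRAFFIC ENGINEERING WITHOUT OFFSETS

Throughout this section $r=0$.

### 5.1 Which Rules Are Optimal

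Call a protocol *exact* if, for every network, traffic matrix and target, some positive real weights give $\bar f\le\tilde c$. Call it *optimal in the limit* if the overload $\sum_e(\bar f_e-\tilde c_e)_+$ can always be made arbitrarily small.

**Theorem 3.**

1. *A rule is optimal in the limit if and only if it is continuous and tends to zero.*
2. *A rule is exact if and only if it is continuous and $\Gamma(B)=0$ for some $B$. In that case weights in $[B,3B\Delta]$ suffice, and forwarding is loop-free.*
3. *DEFT is optimal in the limit.*

**Proof**: *Necessity.* Send one unit over two parallel links. The ratio of the smaller load to the larger is a value of $\Gamma$. A rule that is discontinuous, or has a positive limit, omits an open subinterval of $(0,1)$. A target whose ratio lies in that interval cannot be approached. Meeting the target $(1,0)$ exactly requires a zero of $\Gamma$.

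*A fixed point.* Let $\Gamma$ be continuous. We may replace $\tilde c$ by the load of $\tilde x$. The flow $f(w)$ is continuous in $w$, since it solves a nonsingular linear system with continuous coefficients.

Take $0<a<W$. As in the usual existence proof for market prices, apply Brouwer's theorem to the map $w\mapsto w+\bar f(w)-\tilde c$, clipped to $[a,W]^E$. At a fixed point,

$$\bar f_e>\tilde c_e\ \Rightarrow\ w_e=W,\qquad \bar f_e<\tilde c_e\ \Rightarrow\ w_e=a. \tag{5}$$

If each $g^t$ has zero net outflow everywhere, then the distances in (1) cancel, and

$$w\cdot\bar g=h\cdot g. \tag{6}$$

*Item 2.* Take $a=B$ and $W=3B\Delta$. Every link with a positive share has gap below $B$, so it is downward.

Suppose that some link $e_0$ is overloaded. Apply Lemma 2 with $x=f$, $x'=\tilde x$ and $Q=\{e:w_e>B\}$, as (5) permits. Some vector $g$ in the decomposition has $\bar g_{e_0}\le-1$. It is negative only where $f>0$, and there $h<B$. By (6), $w\cdot\bar g\ge-B\Delta$. On the other hand,

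$$w\cdot\bar g=\sum_{e\in Q}(w_e-B)\bar g_e+B\sum_e\bar g_e\le-(W-B)+B\Delta.$$

Together these give $W\le B(1+2\Delta)$, a contradiction.

*Item 1.* Take

$$a=\sqrt W+E\max_{0\le z\le NW}z\,\Gamma(z).$$

Since $\Gamma$ tends to zero, $a=o(W)$ as $W\to\infty$. All gaps are at most $NW$, and the normalizing sum at each node is at least 1. The expected gap of a hop is therefore at most $a$, which gives $h\cdot f\le a\|f\|_1$. By (5) and (6),

$$\begin{aligned}(W-a)\sum_e(\bar f_e-\tilde c_e)_+&=\sum_e(w_e-a)(\bar f_e-\tilde c_e)\\&=h\cdot(f-\tilde x)-a\|f\|_1+a\|\tilde x\|_1\ \le\ aN|D|.\end{aligned}$$

So the overload tends to zero.

*Item 3.* Use the weights just found for $\Gamma_X$. At each node, $\Gamma_X$ gives the links that are not downward a total share of at most $Ee^{-a}$. Passing to DEFT thus multiplies the probability of each downward path by at most $(1-Ee^{-a})^{-N}$, and removes all other paths. No load grows by more than this factor, which tends to 1. ■

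### 5.2 Hardness of Finding the Weights

**Theorem 4.** *Fix a continuous rule that tends to zero and is strictly decreasing on some interval $[0,h_0]$ with $h_0>0$. For some constant $\varepsilon_0>0$, it is PPAD-hard to find rational weights whose maximum link utilization, without offsets, is at most $1+\varepsilon_0/N$ times the optimum. This holds even for acyclic networks with two destinations.*

Such weights exist by Theorem 3 and continuity. The theorem covers $\Gamma_X$ and $\Gamma_L$, but not the path-based rule of PEFT. We reduce from the threshold games of [16].

**Fact 2** ([17, Theorem 4.23], with error $0.1$). Given a directed graph on $\{1,\dots,n\}$ with in-degrees and out-degrees at most 2, it is PPAD-hard to find $X\in[0,1]^n$ such that, for every $j$,

$$\sum_{i\to j}X_i>0.6\ \Rightarrow\ X_j\le0.1,\qquad \sum_{i\to j}X_i<0.4\ \Rightarrow\ X_j\ge0.9.$$

The reduction exploits a mismatch in link-based splitting. A router reacts to the *shortest* route beyond its neighbor, although almost all the traffic may take slightly longer routes.

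**Proof of Theorem 4**: Shrink $h_0$ so that $\Gamma(h_0)>0$. At a node with two choices, a route longer by $z$ receives the share $\sigma(z)$, where

$$\sigma(z)=\frac{\Gamma(z)}{1+\Gamma(z)}\quad(z\ge0),\qquad \sigma(-z)=1-\sigma(z).$$

This function is uniformly continuous, nonincreasing, and strictly decreasing on $[-h_0,h_0]$. Fix $\kappa,\kappa'$ with $0<5\kappa<\kappa'<h_0/2$ such that $\Gamma(\kappa)$ and $\Gamma(\kappa')$ are rational. Put $\mu=1-2\sigma(\kappa)>0$.

We choose large integers $A$, $K$ and $H$, in this order, depending only on $\Gamma$. Once $A$ is fixed, every term written $o(1)$ can be made arbitrarily small, uniformly over all games, by taking $K$ large and then $H$ large.

*The network.* There are two destinations $t,b$ and hubs $p_0,\dots,p_n$. Each hub has one link to each destination.

A gadget $(\alpha,\beta,\gamma;\rho,\nu)$ has two new nodes $s,m$. Node $s$ has links to $p_\alpha$ and $m$. Node $m$ has one link to $p_\beta$ and $K$ parallel links to $p_\gamma$. The demands are $D(s,t)=\nu$ and $D(s,b)=H$. We include:

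- an *upper gadget* $(j,j,0;\kappa,A)$ for every player $j$;
- a *lower gadget* $(0,0,j;\kappa,A)$ for every player $j$;
- an *arc gadget* $(0,i,j;\kappa',1)$ for every arc $i\to j$.

The capacities $c$ are the loads of the following reference flow. Traffic for $b$ splits evenly at $s$. At $m$, it uses the single link and the parallel links in the proportions $1:\Gamma(\rho):\dots:\Gamma(\rho)$. As for traffic to $t$, the upper gadget of $j$ sends all of it directly to $p_j$. The lower gadget sends the amount

$$T_j=\deg^-(j)\,\sigma(\kappa)+\mu/2\in[0,2]$$

to $p_j$, where $\deg^-(j)$ is the in-degree. All other traffic for $t$ goes directly to $p_0$.

The network has size $O(n)$. Its capacities are positive rationals with sum $O(n)$.

*All loads are forced.* Place the nodes $s$, the nodes $m$, the hubs and the destinations on levels $0,1,2,3$. Weighting each load by the number of levels its link crosses gives the total $3|D|$ for every flow. Hence the optimal utilization is 1. Moreover, $\bar f\le(1+\varepsilon)c$ implies $|\bar f_e-c_e|\le2\varepsilon\|c\|_1$ on every link.

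Choose $\varepsilon_0$ so that this bound is at most $1/H$ for $\varepsilon=\varepsilon_0/N$. Consider any weights that meet this accuracy.

*Traffic for $b$ fixes the gadgets.* On a gadget link, the flow for $t$ lies in $[0,A]$. The flow for $b$ is therefore within $A+1$ of its reference value, which is proportional to $H$. So the splitting ratios for $b$ approach the reference ratios as $H$ grows. By strict monotonicity, the routes from $s$ to $b$ through $m$ exceed the direct route in length by $o(1)$ via $p_\beta$, and by $\rho+o(1)$ via each parallel link.

Define

$$z_j=(w_{p_j,t}-w_{p_j,b})-(w_{p_0,t}-w_{p_0,b}),$$

so that $z_0=0$. Up to a common additive constant, the three kinds of route from $s$ to $t$ have lengths $z_\alpha$, $z_\beta+o(1)$ and $\rho+z_\gamma+o(1)$. The share of the traffic for $t$ that $s$ passes to $m$ is thus

$$\sigma\big(\min(z_\beta,\rho+z_\gamma)-z_\alpha\big)+o(1). \tag{7}$$

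Suppose also that

$$\rho+z_\gamma-z_\beta\le\kappa'+4\kappa. \tag{8}$$

Then every parallel link has gap at most $h_0$. Node $m$ therefore sends this traffic to $p_\gamma$, except for a share of at most $1/(K\Gamma(h_0))=o(1)$.

*The values $z_j$ are bounded.* Let

$$U(z)=\sigma((z-\kappa)_+)-\sigma((-z-\kappa)_+).$$

This function is continuous, odd and nonincreasing. It vanishes exactly on $[-\kappa,\kappa]$, and $U(2\kappa)=-\mu/2$.

By (7), the upper gadget of $j$ sends $A\sigma((z_j-\kappa)_+)+o(1)$ directly to $p_j$. By (8), its further contribution through $m$ is $o(1)$ when $z_j\ge-2\kappa$. The lower gadget sends $A-A\sigma((-z_j-\kappa)_+)+o(1)$ to $m$. All but $o(1)$ of this reaches $p_j$ when $z_j\le2\kappa$.

Together, the two gadgets thus deliver to $p_j$

- at most $A+AU(z_j)+o(1)$ if $z_j\ge-2\kappa$;
- at least $A+AU(z_j)-o(1)$ if $z_j\le2\kappa$.

The link $(p_j,t)$ carries $A+T_j+o(1)$, of which arc gadgets supply between 0 and 4. Taking $A\mu/2>5$ therefore rules out both $z_j\ge2\kappa$ and $z_j\le-2\kappa$. Both estimates then apply, and they give $|U(z_j)|\le5/A$.

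Set $Y_j=(\sigma(z_j)-\sigma(\kappa))/\mu$. Then $Y_j\le0$ for $z_j\ge\kappa$, and $Y_j\ge1$ for $z_j\le-\kappa$. As $A$ grows, the bound on $U(z_j)$ confines $z_j$ to an arbitrarily small neighborhood of $[-\kappa,\kappa]$. We fix $A$ so large that this bound forces $Y_j\in[-0.01,1.01]$.

*Reading off the equilibrium.* In the gadget of an arc $i\to j$, we have $\kappa<\kappa'+z_j-z_i<\kappa'+4\kappa$. By (7) and (8), it delivers $\sigma(z_i)+o(1)$ to $p_j$ and only $o(1)$ to $p_i$. The load on $(p_j,t)$ now yields

$$AU(z_j)+\mu\Big(\sum_{i\to j}Y_i-\frac12\Big)=o(1). \tag{9}$$

Choose $K$ and $H$ so that the right side is less than $0.05\mu$ in absolute value. By uniform continuity, a fixed finite table converts $z_j$ into a rational $X_j\in[0,1]$ with $|X_j-Y_j|\le0.02$.

If $\sum_{i\to j}X_i>0.6$, then $\sum_{i\to j}Y_i>0.56$. Equation (9) gives $U(z_j)<0$, so $z_j>\kappa$ and $X_j\le0.02$. If $\sum_{i\to j}X_i<0.4$, the same argument gives $z_j<-\kappa$ and $X_j\ge0.98$. Thus $X$ solves the problem of Fact 2. ■

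## 6. CONCLUDING REMARKS

Optimal link-based splitting does not depend on the exponential function. Continuity and decay suffice in the limit, and bounded support makes the optimum attainable. The obstacle is computational, and fixed offsets remove it: with the linear ramp, two linear programs turn any rational target into weights that meet it exactly.

These results concern one topology and one traffic matrix, and we have not evaluated the protocol experimentally. It remains open how short the offsets can be while the algorithm stays exact and polynomial.
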